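\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Cf}{\mathfrak{C}}
\newcommand{\Gw}{\mathfrak{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{Generalization Analysis for Contrastive Representation Learning\\ without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

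\begin{document}
\maketitle

\begin{abstract}
Contrastive learning is usually run with a large number $k$ of negative examples. For general representation classes, the generalization bound of Lei, Yang, Ying and Zhou grows logarithmically with $k$, and these authors asked whether the logarithm can be removed. We remove it, together with all logarithms of the sample size, for every convex loss that is Lipschitz and smooth with respect to the $\ell_\infty$-norm. The resulting constant has the optimal dependence on the smoothness and on the radius of the features. The proof rests on a dimension-free vector-contraction inequality, which comes from a structural property of the gradients of smooth convex functions on $\ell_\infty$. Both smoothness and convexity are needed for this inequality. Without smoothness a factor $\sqrt{\log k}$ is unavoidable, and without convexity a factor $\sqrt{\log k}/\log\log k$ is unavoidable. We give applications to linear features and to deep neural networks.
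\end{abstract}

\section{Introduction}

Contrastive representation learning (CRL) trains a feature map $f:\mathcal X\to\R^d$ by comparing an anchor $x$ with one similar point $x^+$ and $k$ unrelated points $x_1^-,\ldots,x_k^-$. Its objective has the form
\[
\E\,\ell\Big(\big\{f(x)^\top\big(f(x^+)-f(x_i^-)\big)\big\}_{i=1}^k\Big)
\]
for a loss $\ell:\R^k\to\R_+$. Since $k$ is often in the thousands, it matters how the statistical error depends on $k$.

The first bounds, due to Arora et al.~\cite{arora}, grow linearly with $k$. For $\ell_\infty$-Lipschitz losses and $n$ training tuples, Lei et al.~\cite{lei23} reduced this growth to a factor of order $\log(nk)\log n$. They left the following problem open.

\emph{Can the generalization error of CRL be bounded by the Rademacher complexity of the features with no factor that grows with $k$?}

\begin{table}[htbp]
\centering\renewcommand{\arraystretch}{1.3}
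\begin{tabular}{|c|c|c|c|}\hline
Lipschitz loss & Lei et al.~\cite{lei23} & Our upper bound & Our lower bound\\\hline
convex and smooth & $\log(nk)\log n$ & $1+\sqrt\kappa$ & $\min\{\sqrt\kappa,\sqrt{\log k}\}$\\\hline
convex & $\log(nk)\log n$ & $\sqrt{\log k}\,\log n$ & $\sqrt{\log k}$\\\hline
smooth & $\log(nk)\log n$ & --- & $\sqrt{\log k}/\log\log k\;^*$\\\hline
\end{tabular}
\caption{Order of the factor multiplying the complexity term. Here $\kappa=\beta R^2/G$ for a $G$-Lipschitz, $\beta$-smooth loss and features of norm at most $R$. Logarithms of $R$ are omitted in the second column. The entry marked $*$ concerns the Rademacher complexity of the loss class. The other entries concern the generalization error itself.}
\end{table}

We show that the answer is no in general, and yes for all smooth convex losses. Our contributions are the following.

\noindent 1. We prove a vector-contraction inequality for convex, Lipschitz and smooth functions on $(\R^k,\|\cdot\|_\infty)$ whose constant depends on neither $k$ nor $n$. It gives a generalization bound for CRL with no logarithmic factor. The loss need not be symmetric, separable or of log-sum-exp form, and the representation class is arbitrary. The same theorem improves the bound of \cite{lei23} for every convex Lipschitz loss, smooth or not.

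\noindent 2. We prove three lower bounds. The logistic loss shows that our constant is optimal. The hinge loss shows that smoothness cannot be dropped. A loss built on a binary tree shows that convexity cannot be dropped from the contraction inequality.

\noindent 3. We deduce norm-based bounds of order $n^{-1/2}$, uniformly in $k$, for linear features and for deep neural networks.

Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:problem} fixes the setting. The upper and lower bounds are stated in Section~\ref{sec:gen} and applied in Section~\ref{sec:app}. Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

\section{Related Work}\label{sec:work}

The closest work is \cite{lei23}, which uses the framework of \cite{arora}. It expands the $n$ tuples into $nk$ triples, covers the scores on these triples in the sup-norm, and bounds the covering number through the fat-shattering dimension. Sup-norm entropy can be of order $\log k$ even for very simple classes, so this route cannot remove the logarithm.

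Later bounds that do not grow with $k$ assume a parametrized class. Hieu et al.~\cite{hieu} give a parameter-counting bound for neural networks that is free of $k$, while their norm-based bounds remain logarithmic in $k$. Li et al.~\cite{li} compare the empirical log-sum-exp loss with its limit for infinitely many negatives, and control the sampling error by counting parameters. Whiteley~\cite{whiteley} shows that the generalization error of InfoNCE stabilizes as $k$ grows when the embedding is Lipschitz in a parameter.

Maurer's vector-contraction inequality~\cite{maurer} treats $\ell_2$-Lipschitz functions. For the $\ell_\infty$-norm, Lei et al.~\cite{lei19} and Foster and Rakhlin~\cite{foster} adapt a covering argument of Srebro et al.~\cite{srebro}. The sharper entropy estimate used in \cite{foster} would lower the exponent of $\log(nk)$ in \cite{lei23} to any number above $1/2$, but it leaves both logarithms in place. Smoothness and self-bounding conditions in the $\ell_\infty$-norm give fast rates in \cite{reeve,schliserman}, again with logarithms of the output dimension.

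Our proof uses Maurey's empirical method~\cite{pisier}, Sudakov's inequality and chaining. Measuring separation through linear functionals is an idea from the duality theory of entropy numbers~\cite{amst}. Splitting a convex loss into a linear part and a Bregman remainder is used by Carmon et al.~\cite{carmon}. Lemma~\ref{lem:envelope} is related to the known obstructions to smooth bump functions on $c_0$~\cite{wells} and to smoothing the maximum~\cite{samakhoana}.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{arora}. A latent class $c$ has law $\rho$ and comes with a distribution $\mathcal D_c$ on $\mathcal X$. A similar pair $(x,x^+)$ consists of two independent draws from the same $\mathcal D_c$, where $c\sim\rho$. Each negative example is an independent draw from the mixture $\E_{c\sim\rho}\mathcal D_c$. The dataset
\[
S=\big\{(x_j,x_j^+,x_{j1}^-,\ldots,x_{jk}^-):j\in[n]\big\}
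\]
consists of $n$ independent tuples. Our upper bounds use only that the tuples are i.i.d.

Let $\F$ be a class of maps $f:\mathcal X\to\R^d$ with $\|f(x)\|_2\le R$ for all $x$. We make the usual assumption that suprema over $\F$ are measurable. Put
\[
h_f(x,x^+,x^-)=f(x)^\top\big(f(x^+)-f(x^-)\big),\qquad
g_f(x,x^+,x_1^-,\ldots,x_k^-)=\ell\big(\{h_f(x,x^+,x_i^-)\}_{i=1}^k\big),
\]
and let $\Hc=\{h_f:f\in\F\}$ and $\Gc=\{g_f:f\in\F\}$.

\begin{definition}[Unsupervised error]
The population error $L_{un}(f)$ is the expectation of $g_f$. The empirical error $\hat L_{un}(f)$ is the average of $g_f$ over $S$.
\end{definition}

\begin{definition}[Lipschitz continuity and smoothness]
A function $\ell$ is $G$-Lipschitz if $|\ell(v)-\ell(v')|\le G\|v-v'\|_\infty$ for all $v,v'$. It is $\beta$-smooth if it is differentiable and
\[
|\ell(v+y)-\ell(v)-\ip{\nabla\ell(v)}{y}|\le\tfrac\beta2\|y\|_\infty^2\qquad\text{for all }v,y.
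\]
We allow $\beta=\infty$, which imposes no condition, not even differentiability.
\end{definition}

The two standard losses are the hinge loss $\max\{0,1+\max_i(-v_i)\}$ and the logistic loss $\log(1+\sum_ie^{-v_i})$. Another example is the power-mean loss $(1+\frac1k\sum_i(1-v_i)_+^p)^{1/p}$ with $p>2$. All three are convex and $1$-Lipschitz. For every $k$, the logistic loss is $1$-smooth and the power-mean loss is $(p-1)$-smooth (Appendix~\ref{sec:loss}).

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Generalization Error Bounds}\label{sec:gen}

\begin{definition}[Rademacher complexity]
Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs. For a class $T$ of real functions on a set $Z$ and $\widetilde S=(z_1,\ldots,z_m)\in Z^m$, let
\[
\Rad_{\widetilde S}(T)=\frac1m\E\sup_{h\in T}\sum_{l=1}^m\epsilon_lh(z_l),\qquad
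\Rad_{Z,m}(T)=\sup_{\widetilde S\in Z^m}\Rad_{\widetilde S}(T).
\]
\end{definition}

Let $S_\Hc=\{(x_j,x_j^+,x_{ji}^-):j\in[n],i\in[k]\}$. The complexity of the features on $m$ triples is
\[
\Cf_m=\max\E\sup_{f\in\F}\sum_{l=1}^m\sum_{t=1}^d
\big(\epsilon_{l,t,1}f_t(\tilde x_l)+\epsilon_{l,t,2}f_t(\tilde x_l^+)+\epsilon_{l,t,3}f_t(\tilde x_l^-)\big),
\]
where the maximum is over $m$ triples $(\tilde x_l,\tilde x_l^+,\tilde x_l^-)\in S_\Hc$, with repetitions allowed. The quantity used in \cite{lei23} is $\Cf=\Cf_{nk}$. For a $G$-Lipschitz loss with $g_f\le B$, the main theorem there states that, with probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{multline}\label{eq:old}
L_{un}(f)-\hat L_{un}(f)\le
96\sqrt{12}\Big(1+\log(4R^2n^{3/2}k)\Big\lceil\log_2\frac{R^2\sqrt n}{12}\Big\rceil\Big)\frac{GR\,\Cf}{n\sqrt k}\\
+\frac{48G(R^2+1)}{\sqrt n}+3B\sqrt{\frac{\log(2/\delta)}{2n}}.
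\end{multline}

\subsection{Smooth Convex Loss}

For $\kappa\in(0,\infty]$ define
\[
\Gamma(\kappa)=\sqrt{\log(2k)}\;\log\bigg(1+\sqrt{\frac{\min\{\kappa,n\}}{\log(2k)}}\bigg).
\]
Since $\log(1+x)\le x$, we have $\Gamma(\kappa)\le\sqrt\kappa$ for all $n$ and $k$.

The next theorem is our main tool. We view $h\in\R^{n\times k}$ as a function on $Z=[n]\times[k]$ and write $h_j\in\R^k$ for its $j$-th row. The idea is to cover the gradients of the loss instead of the scores. Up to a small error, these gradients are dominated by a single vector whose $\ell_1$-norm is bounded independently of $k$, so they can be covered at a cost free of $k$. We then chain the tangent planes of the loss instead of its values, which makes the chaining series converge. The proof is in Appendix~\ref{sec:proof-contraction}.

\begin{theorem}[Vector contraction]\label{thm:contraction}
Let $T\subset\R^{n\times k}$ have $\ell_\infty$-diameter $\Delta\in(0,\infty)$. Let $\ell_1,\ldots,\ell_n:\R^k\to\R$ be convex, $G$-Lipschitz and $\beta$-smooth, where $G>0$ and $\beta\in(0,\infty]$. Then
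\[
\frac1n\E\sup_{h\in T}\sum_{j=1}^n\epsilon_j\ell_j(h_j)
\le G\big(1+C\,\Gamma(\beta\Delta/G)\big)\Rad_{Z,n}(T)
\le\big(G+C\sqrt{G\beta\Delta}\big)\Rad_{Z,n}(T).
\]
\end{theorem}

Applied to the scores on $S_\Hc$, this gives our main result, proved in Appendix~\ref{sec:proof-gen}.

\begin{theorem}[Generalization bound: convex loss]\label{thm:gen}
Let $\ell$ be convex, $G$-Lipschitz and $\beta$-smooth with $\beta\in(0,\infty]$. Let $\kappa=\beta R^2/G$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\begin{align*}
L_{un}(f)-\hat L_{un}(f)
&\le 2G\big(1+C\,\Gamma(\kappa)\big)\Rad_{S_\Hc,n}(\Hc)+12GR^2\sqrt{\frac{\log(2/\delta)}{2n}}\\
&\le C\big(1+\Gamma(\kappa)\big)\frac{GR\,\Cf}{n\sqrt k}+12GR^2\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{align*}
In particular, if $\beta<\infty$, then $\Gamma(\kappa)$ may be replaced by $R\sqrt{\beta/G}$, which involves neither $k$ nor $n$.
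\end{theorem}

\begin{remark}
Theorem~\ref{thm:gen} improves \eqref{eq:old} in three ways.
\begin{enumerate}
\item[(i)] For smooth convex losses, the product of two logarithms becomes a constant. For every convex loss, including the hinge loss, it becomes $1+\Gamma(\kappa)\le1+\sqrt{\log(2k)}\log(1+2\sqrt n)$.
\item[(ii)] The first bound measures complexity on $n$ triples instead of $nk$. This matters for rich classes: if $\Cf_m$ grows like $m^\alpha$ with $\alpha>1/2$, then $\Cf/(n\sqrt k)$ itself grows polynomially in $k$.
\item[(iii)] The constant $B$, which is at least $\log k-2R^2$ for the logistic loss, is replaced by the oscillation bound $4GR^2$. One may keep $B$ when it is smaller.
\end{enumerate}
\end{remark}

\begin{remark}
For the logistic loss the factor is $O(1+R)$. InfoNCE with unit features and temperature $\tau$ is the case $R=\tau^{-1/2}$. For this particular loss, two scalar contractions also give a bound free of $k$, but with the factor $e^{4R^2}$.
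\end{remark}

\subsection{Lower Bounds for the Logistic and Hinge Losses}

The following lower bound is on the generalization error itself, in the model of Section~\ref{sec:problem}. It is proved in Appendix~\ref{sec:proof-lower}.

\begin{theorem}[Lower bound: convex loss]\label{thm:lower}
Let $M\ge1$ and $J\ge2$ be integers, $d=MJ$, $n\ge d$, $k\ge2d\,2^J$ and $R>0$. There are a latent class model and a class $\F$ of radius $R$ such that $\Cf_m\le R\sqrt{3Mm}$ for all $m$ and $S$, and
\[
\E_S\sup_{f\in\F}\big(L_{un}(f)-\hat L_{un}(f)\big)\ge\frac{R^2}{512}\sqrt{\frac{MJ}{n}}
\]
for the hinge loss. If $R^2\ge8\log(8d\,2^J)$, the same inequality holds for the logistic loss.
\end{theorem}

\begin{remark}
In this example $R\,\Cf/(n\sqrt k)\le R^2\sqrt{3M/n}$, so the error exceeds the complexity term by a factor $c\sqrt J$. Take $M=2^J$ with $J$ large, so that a confidence term of order $R^2/\sqrt n$ is negligible.

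For the hinge loss we can take $J\asymp\log k$. Hence the dependence on $k$ in \eqref{eq:old} cannot be removed under its stated hypotheses. For the logistic loss we can take $J\asymp\min\{R^2,\log k\}$. Hence the factor $1+R$ is optimal up to a constant when $R\ge C$ and $k\ge e^{R^2}$. Replacing the logistic loss $\ell(v)$ by $(G^2/\beta)\,\ell(\beta v/G)$ shows in the same way that the order $\sqrt\kappa$ is optimal for all $G,\beta,R$ with $\kappa\ge C$.
\end{remark}

\subsection{Smooth Nonconvex Loss}

Smoothness alone does not give a dimension-free contraction inequality. The proof of the next theorem is also in Appendix~\ref{sec:proof-lower}.

\begin{theorem}[Lower bound: nonconvex loss]\label{thm:nonconvex}
Let $k\ge16$ and $n\ge\log_2k$. There are a $1$-Lipschitz, $1$-smooth loss $\ell:\R^k\to[0,1]$, a class $\F$ with $d=R=1$, and a dataset $S$, such that $m\,\Rad_{S_\Hc,m}(\Hc)=\Cf_m\le8\sqrt m$ for all $m$, while
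\[
\Rad_S(\Gc)\ge\frac{c\sqrt{\log k}}{\sqrt n\,\log\log k}.
\]
\end{theorem}

\section{Applications}\label{sec:app}

Suppose that $\|x\|_2\le B_x$ on $\mathcal X$, and keep the assumption $\|f(x)\|_2\le R$. We use two estimates from \cite[Section~5]{lei23}, both of the form $\Cf_m\le CK_\F\sqrt m$.

\paragraph{Linear features.} If $f(x)=Ux$ with $\|U\|_F\le\Lambda$, one can take $K_\F=\sqrt d\,\Lambda B_x$.

\paragraph{Nonlinear features.} Let $f(x)=U\sigma(V_L\sigma(\cdots\sigma(V_1x)))$, where $\sigma$ is the ReLU, $\|U\|_F\le\Lambda$ and $\|V_l\|_F\le B_l$. Then one can take $K_\F=\sqrt{dL}\,\Lambda B_x\prod_{l=1}^LB_l$.

\medskip
Substituting these estimates into Theorem~\ref{thm:gen} gives the following.

\begin{corollary}\label{cor:app}
Let $\ell$ be convex, $G$-Lipschitz and $\beta$-smooth. For either class and any $k$, with probability at least $1-\delta$, every $f\in\F$ satisfies
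\[
L_{un}(f)-\hat L_{un}(f)\le C\,\frac{(G+R\sqrt{G\beta})\,RK_\F+GR^2\sqrt{\log(2/\delta)}}{\sqrt n}.
\]
\end{corollary}

\paragraph{Downstream classification.} Arora et al.~\cite{arora} bound a weighted supervised loss of the mean classifier in terms of $L_{un}(f)$. For the logistic loss, Corollary~\ref{cor:app} makes the estimation term in that guarantee independent of $k$. The weights, which account for class collisions, are unchanged.

\section{Conclusion}\label{sec:conclusion}

For smooth convex losses, the generalization error of CRL is bounded by the complexity of the features times an optimal constant that involves neither $k$ nor $n$. The underlying contraction inequality fails if either smoothness or convexity is removed.

Two points are not settled here. When $\min\{\kappa,n\}$ is much larger than $\log k$, our upper and lower bounds differ by the second logarithm in $\Gamma(\kappa)$. For nonconvex losses we do not improve \eqref{eq:old}. Theorem~\ref{thm:nonconvex} uses a chosen dataset, so it does not exclude a better bound for smooth nonconvex losses that exploits the independence of the negative examples.

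\appendix

\section{Proof of Theorem \ref{thm:contraction}}\label{sec:proof-contraction}

\subsection{Preliminaries}

Write $\Rad=\Rad_{Z,n}(T)$ and $r=2\sqrt{2n}\,\Rad$. Absolute values, positive parts, signs, maxima and inequalities of vectors are taken entrywise.

We count cells with the truncated logarithm
\[
\lg N=\min\{n,\log N\},
\]
which satisfies $\lg(NN')\le\lg N+\lg N'$. For a bounded nonempty $U\subset\R^n$, let $\Gw(U)=\E\sup_{u\in U}\ip gu$, where $g$ is a standard Gaussian vector. This quantity is nonnegative and invariant under translations of $U$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] $\E\sup_{u\in U}\ip\epsilon u\le\sqrt{\pi/2}\,\Gw(U)$.
\item[(b)] For $\varepsilon>0$, the set $U$ is covered by at most $\exp(C\Gw(U)^2/\varepsilon^2)$ Euclidean balls of radius $\varepsilon$ centered in $U$.
\item[(c)] If $U_1,\ldots,U_N$ lie in the centered Euclidean ball of radius $\sigma$, then $\Gw(\bigcup_lU_l)\le\max_l\Gw(U_l)+\sigma\sqrt{2\lg N}$.
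\end{enumerate}
\end{lemma}
Part (a) is the usual comparison of Rademacher and Gaussian averages, and (b) is Sudakov's inequality~\cite{lt}. Part (c) with $\log N$ follows from Gaussian concentration and the sub-Gaussian maximal inequality~\cite{blm}. The truncation is allowed because the left side is always at most $\sigma\sqrt n$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] If $m\le n$, $z_1,\ldots,z_m\in Z$ and $\alpha\in\R^m$, then $\E\sup_{h\in T}\sum_l\epsilon_l\alpha_lh(z_l)\le r\|\alpha\|_2$. In particular, $\Delta\le2r$.
\item[(b)] If $a_1,\ldots,a_n\in\R^k$, then $\Gw\big(\{(\ip{a_j}{h_j})_{j\le n}:h\in T\}\big)\le r\big(\sum_j\|a_j\|_1^2\big)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Denote the left side by $W(\alpha)$. It is convex, positively homogeneous and even in each coordinate, and so it is nondecreasing in each $|\alpha_l|$. Normalize $\|\alpha\|_2^2=n$ and list each $z_l$ exactly $m_l=\lceil\alpha_l^2\rceil$ times. The list has at most $2n$ entries. Since $m\mapsto m\Rad_{Z,m}(T)$ is nondecreasing and subadditive, the unnormalized Rademacher average of the list is at most $2n\Rad$.

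This average equals $\E W(\xi)$, where the $\xi_l$ are independent sums of $m_l$ signs. Khintchine's inequality gives $\E|\xi_l|\ge\sqrt{m_l/2}\ge|\alpha_l|/\sqrt2$. By Jensen's inequality, $\E W(\xi)\ge W(\alpha)/\sqrt2$. Hence $W(\alpha)\le2\sqrt2\,n\Rad=r\sqrt n$. For $m=1$, the inequality says that $\frac12(\sup_hh(z)-\inf_hh(z))\le r$.

(b) The left side is convex in $(a_1,\ldots,a_n)$. On the product of the $\ell_1$-balls of radii $\|a_j\|_1$ it is therefore largest at a point where each $a_j$ is a multiple of a coordinate vector. At such a point, condition on $(|g_j|)_j$, apply (a), and use Jensen's inequality.
\end{proof}

\subsection{Entropy of Gradients}

For $a\in\R^Z$ define the seminorm
\[
|a|_T=\sup_{h,h'\in T}\ip a{h-h'}\le\Delta\|a\|_1.
\]
For a bounded $K\subset\R^Z$, let $\Ent(K,u)=\lg N$, where $N$ is the least number of sets of $|\cdot|_T$-diameter at most $u$ that cover $K$. Adding the sets of two covers gives
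\begin{equation}\label{eq:sum}
\Ent(K+K',u+u')\le\Ent(K,u)+\Ent(K',u').
\end{equation}

The next lemma is Maurey's empirical method, with a dominating measure in place of the usual count of coordinates.

\begin{lemma}\label{lem:maurey}
Let $\eta,u>0$ and $A\ge1$. Let $b\in\R_+^Z$ satisfy $\|b\|_1\le A\eta$, and let $K=\{a:\|a\|_1\le\eta,\ |a|\le b\}$. Then
\[
\Ent(K,u)\le C(\eta r/u)^2\log(1+2A).
\]
\end{lemma}
\begin{proof}
The diameter of $K$ is at most $2\eta\Delta\le4\eta r$, so we may assume $u<4\eta r$. Let $m=\lceil(32\eta r/u)^2\rceil\le2^{11}(\eta r/u)^2$. If $m>n$, the claim follows from $\Ent\le n$. Assume $m\le n$.

Given $a\in K$, let $X$ equal $\eta\sign(a_z)e_z$ with probability $|a_z|/\eta$ for each $z$, and $0$ with the remaining probability. Let $\hat a$ be the average of $m$ independent copies $X_1,\ldots,X_m$. Since $\E X=a$, symmetrization and Lemma~\ref{lem:weights}(a) give, for either sign,
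\[
\E\sup_{h\in T}\ip{\pm(\hat a-a)}h\le\frac2m\E\sup_{h\in T}\sum_l\epsilon_l\ip{X_l}h\le\frac{2\eta r}{\sqrt m}.
\]
Thus $\E|\hat a-a|_T\le u/8$. The set $\Omega_a$ of sequences $(X_1,\ldots,X_m)$ whose average is within $u/4$ of $a$ therefore has probability at least $1/2$.

Let $\nu$ give mass $1$ to $0$ and mass $b_z/\eta$ to each of $\pm\eta e_z$. It has total mass at most $1+2A$, and it dominates the law of $X$ for every $a\in K$. Hence $\nu^{\otimes m}(\Omega_a)\ge1/2$. Points of $K$ at mutual distance greater than $u/2$ have disjoint sets $\Omega_a$, so there are at most $2(1+2A)^m$ of them. The balls of radius $u/2$ around a maximal such family cover $K$.
\end{proof}

The following lemma supplies the dominating vector $b$. It is the step that removes the dimension.

\begin{lemma}\label{lem:envelope}
Let $F:\R^Z\to\R_+$ be $\beta$-smooth with $\beta<\infty$, $F(0)=0$ and $\nabla F(0)=0$. For $\tau>0$ let
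\[
K_\tau=\{a:\ip ax\le F(x)+\tau\text{ for all }x\}.
\]
Then $\|a\|_1\le\sqrt{2\beta\tau}$ on $K_\tau$. Moreover, for every integer $\lambda\ge1$ and $\eta=\sqrt{8\beta\tau/\lambda}$, there is $b\in\R_+^Z$ such that
\[
\|b\|_1\le2^\lambda\eta\qquad\text{and}\qquad\|(|a|-b)_+\|_1\le\eta\quad\text{for all }a\in K_\tau.
\]
\end{lemma}
\begin{proof}
Taking $x=s\sign(a)$ gives $s\|a\|_1\le\beta s^2/2+\tau$. The choice $s=\sqrt{2\tau/\beta}$ proves the first claim. In particular $K_\tau$ is compact, and it contains $0$.

Let $N=2^\lambda$ and $b^0=0$. For $i=1,\ldots,N$, choose $a^i\in K_\tau$ maximizing $\|(|a|-b^{i-1})_+\|_1$, call the maximum $\delta_i$, and put $b^i=\max\{b^{i-1},|a^i|\}$. Let $b=b^N$. The $\delta_i$ are nonincreasing and sum to $\|b\|_1$. Hence every $a\in K_\tau$ satisfies $\|(|a|-b)_+\|_1\le\delta_N\le\|b\|_1/N$. It remains to prove that $\|b\|_1/N\le\eta$.

Assign each $z\in Z$ to one index $i$ with $|a^i_z|=b_z$. Let $u^i$ equal $\sign(a^i)$ on the coordinates assigned to $i$, and $0$ elsewhere. The $u^i$ have disjoint supports, and $\sum_i\ip{a^i}{u^i}=\|b\|_1$.

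Let $\pi:[N]\to\{\pm1\}^\lambda$ be a uniformly random bijection, and let $\sigma\in\{\pm1\}^\lambda$ be uniform and independent of $\pi$. For $s>0$ put
\[
x=s\sum_{i=1}^N\ip{\pi(i)}\sigma u^i=s\sum_{l=1}^\lambda\sigma_ly^l,\qquad y^l=\sum_{i=1}^N\pi(i)_l\,u^i.
\]
We have $\|y^l\|_\infty\le1$. Condition on $\pi$ and apply smoothness to the $\lambda$ steps in turn. The linear terms have mean zero, so $\E F(x)\le\lambda\beta s^2/2$.

The index $I=\pi^{-1}(\sigma)$ is uniform on $[N]$. Given $\sigma$ and $I=i$, each $\pi(i')$ with $i'\ne i$ is uniform on $\{\pm1\}^\lambda\setminus\{\sigma\}$, and so has mean $-\sigma/(N-1)$. Therefore
\[
\E[x\mid I=i]=s\lambda\Big(u^i-\frac1{N-1}\sum_{i'\ne i}u^{i'}\Big).
\]
The last sum has sup-norm at most $1$, and $\|a^i\|_1\le\sqrt{2\beta\tau}$. It follows that
\[
s\lambda\Big(\frac{\|b\|_1}N-\frac{\sqrt{2\beta\tau}}{N-1}\Big)\le\E\ip{a^I}x\le\E F(x)+\tau\le\frac{\lambda\beta s^2}2+\tau.
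\]
Take $s=\sqrt{2\tau/(\beta\lambda)}$ and use $N-1\ge\sqrt\lambda$. This gives $\|b\|_1/N\le2\sqrt{2\beta\tau/\lambda}=\eta$.
\end{proof}

\begin{proposition}\label{prop:bregman}
Let $\Psi:\R^Z\to\R$ be convex, $G$-Lipschitz and $\beta$-smooth with $\beta<\infty$. Let $\tau_s=2G\Delta2^{-s}$. For each integer $s\ge0$, the set $T$ has a partition into $N_s$ cells such that $\lg N_s\le Cr^2\beta s^3/\tau_s$ and
\begin{equation}\label{eq:bregman}
\ip{\nabla\Psi(h)-\nabla\Psi(h')}{h-h'}\le\tau_s\qquad\text{whenever $h,h'$ lie in the same cell.}
\end{equation}
\end{proposition}
\begin{proof}
For $s=0$ one cell suffices. Let $s\ge1$ and $\tau=\tau_s$. We subdivide a cell $Q$ of the partition at level $s-1$. Fix $h^0\in Q$ and put
\[
F(x)=\Psi(h^0+x)-\Psi(h^0)-\ip{\nabla\Psi(h^0)}x\ge0,\qquad a(h)=\nabla\Psi(h)-\nabla\Psi(h^0)=\nabla F(h-h^0).
\]
For $h\in Q$ and any $x$, convexity and \eqref{eq:bregman} at level $s-1$ give
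\[
F(x)\ge F(h-h^0)+\ip{a(h)}{x-(h-h^0)}\ge\ip{a(h)}x-2\tau.
\]
So $a(h)\in K_{2\tau}$, and $\|a(h)\|_1\le\eta_0:=\min\{2G,2\sqrt{\beta\tau}\}$.

Let $L=s+2$. For $l\in[L]$ put $\eta_l=2^{-l}\eta_0$ and $\lambda_l=\lceil16\beta\tau/\eta_l^2\rceil\le32\beta\tau/\eta_l^2$. Lemma~\ref{lem:envelope} gives $b^l\ge0$ with $\|b^l\|_1\le2^{\lambda_l}\eta_l$ and $\|(|a(h)|-b^l)_+\|_1\le\eta_l$ for all $h\in Q$.

Define $y^0=a(h)$ and $y^l=\sign(a(h))\,(|y^{l-1}|-b^l)_+$. Then $|y^l|\le(|a(h)|-b^l)_+$, so $\|y^l\|_1\le\eta_l$. Also $|y^{l-1}-y^l|=\min\{|y^{l-1}|,b^l\}$. In the decomposition
\[
a(h)=\sum_{l=1}^L(y^{l-1}-y^l)+y^L,
\]
the $l$-th term thus lies in $K^l=\{a:\|a\|_1\le\eta_{l-1},\ |a|\le b^l\}$. The last term lies in an $\ell_1$-ball of $|\cdot|_T$-diameter at most $2\eta_L\Delta\le\tau/2$. By \eqref{eq:sum} and Lemma~\ref{lem:maurey},
\[
\Ent(a(Q),\tau)\le\sum_{l=1}^L\Ent\Big(K^l,\frac\tau{2L}\Big)\le C\sum_{l=1}^L\frac{\eta_l^2r^2L^2}{\tau^2}\lambda_l\le\frac{Cr^2\beta L^3}\tau.
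\]
Partition $Q$ according to such a cover of $a(Q)$. The left side of \eqref{eq:bregman} is at most $|a(h)-a(h')|_T$, so \eqref{eq:bregman} holds at level $s$. Finally, $\lg N_s\le Cr^2\beta\sum_{i=1}^s(i+2)^3/\tau_i\le Cr^2\beta s^3/\tau_s$.
\end{proof}

\subsection{Chaining with Tangent Planes}

If $\beta=\infty$, let $\nabla\ell_j(v)$ denote a fixed choice of subgradient. A \emph{tangent} of $\ell_j$ is an affine function $v\mapsto\ell_j(v')+\ip{\nabla\ell_j(v')}{v-v'}$. It lies below $\ell_j$, and its slope has $\ell_1$-norm at most $G$.

For $y\in\R^n$ write $\|y\|_n^2=\frac1n\sum_jy_j^2$. We say that tangents $A_1,\ldots,A_n$ of $\ell_1,\ldots,\ell_n$ are \emph{$t$-accurate} on $Q\subset T$ if $\|(\ell_j(h_j)-A_j(h_j))_j\|_n\le t$ for all $h\in Q$. In the rest of this appendix, put
\[
\kappa=\frac{\beta\Delta}G,\qquad\mu=\log(2k),\qquad t_s=2G\Delta2^{-s},\qquad\theta_s^2=G^2\min\{\kappa2^{-s}(s+1)^3,\ \mu\}.
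\]

\begin{lemma}\label{lem:refine}
Let $(A_j)$ be $t_s$-accurate on $Q$. Then $Q$ has a partition into $N$ cells with $\lg N\le Cr^2\theta_s^2/t_s^2$, such that on each cell there are $t_{s+1}$-accurate tangents $(A_j'')$ with
\[
\frac1n\sum_j\|\nabla A_j''-\nabla A_j\|_1^2\le6\theta_s^2.
\]
\end{lemma}
\begin{proof}
Write $t=t_s$ and $D_j=\ell_j-A_j\ge0$. Then $\|\nabla D_j\|_1\le2G$. If $\beta<\infty$, smoothness gives $0\le D_j(v)-u\|\nabla D_j(v)\|_1+\beta u^2/2$ for all $u\ge0$. Hence
\begin{equation}\label{eq:self}
\|\nabla D_j(v)\|_1^2\le2\beta D_j(v).
\end{equation}
For $h\in Q$, let $a(h)\in\R^Z$ have rows $D_j(h_j)\nabla D_j(h_j)/(nt)$.

\emph{Step 1.} We find a partition of $Q$ into $N'$ cells, with $\lg N'\le Cr^2\theta_s^2/t^2$, such that
\begin{equation}\label{eq:step1}
\ip{a(h)-a(h')}{h-h'}\le t/32\qquad\text{within each cell.}
\end{equation}
We give one construction for each term in the minimum defining $\theta_s$.

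Suppose first that $\beta<\infty$. For $y\in\R^n$ let
\[
\phi(y)=\min_{m\ge t}\Big\{\frac{\|y\|_n^2}{2m}+\frac{m-t}2\Big\}.
\]
The minimum is attained at $m=\max\{t,\|y\|_n\}$. Thus $\phi(y)$ equals $\|y\|_n^2/(2t)$ if $\|y\|_n\le t$, and $\|y\|_n-t/2$ otherwise. It is convex, differentiable, $1$-Lipschitz for $\|\cdot\|_n$, and nondecreasing in each coordinate on $\R_+^n$. Let $D(h)=(D_j(h_j))_j$. Then $\Psi=\phi\circ D$ is convex and $2G$-Lipschitz on $\R^Z$, and $\nabla\Psi=a$ on $Q$.

To check smoothness, take any $h,x\in\R^Z$ and let $m=\max\{t,\|D(h)\|_n\}$. Write $D(h+x)=D(h)+y'+y''$, where $y_j'=\ip{\nabla D_j(h_j)}{x_j}$ and $|y_j''|\le\beta\|x\|_\infty^2/2$. By \eqref{eq:self}, $\|y'\|_n^2\le2\beta m\|x\|_\infty^2$. Using this $m$ in the minimum that defines $\phi(D(h)+y')$, we get
\[
\Psi(h+x)\le\Psi(h)+\ip{\nabla\Psi(h)}x+\frac{\|y'\|_n^2}{2m}+\|y''\|_n
\le\Psi(h)+\ip{\nabla\Psi(h)}x+\frac{3\beta}2\|x\|_\infty^2.
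\]
Since $\Psi$ is convex, it is $3\beta$-smooth. Apply Proposition~\ref{prop:bregman} with constants $2G$ and $3\beta$ at level $s+6$. This gives \eqref{eq:step1} with
\[
\lg N'\le Cr^2\beta(s+1)^3/t\le Cr^2G^2\kappa2^{-s}(s+1)^3/t^2.
\]

The second construction works for any $\beta$. For $h\in Q$, the numbers $w_j=D_j(h_j)/t$ satisfy $\|w\|_n\le1$. Split $a(h)=\sum_{l=0}^na^l$, where $a^0$ keeps the rows with $w_j\le1$ and, for $l\ge1$, $a^l$ keeps the rows with $2^{l-1}<w_j\le2^l$. Then $\|a^l\|_1\le4G2^{-l}$, and each entry of $a^l$ is at most $2G2^l/n$ in absolute value. Apply Lemma~\ref{lem:maurey} to $a^l$ with $\eta=4G2^{-l}$, $A=4^lk$ and $u=(3/4)^lt/128$. By \eqref{eq:sum},
\[
\Ent(a(Q),t/32)\le\frac{Cr^2G^2}{t^2}\sum_{l\ge0}(4/9)^l\log(1+2\cdot4^lk)\le\frac{Cr^2G^2\mu}{t^2}.
\]
The corresponding partition of $Q$ satisfies \eqref{eq:step1}.

\emph{Step 2.} In a cell $Q'$ from Step 1, fix $h'$ and let $A_j'$ be the tangent of $\ell_j$ at $h_j'$. We show that the better of $A_j$ and $A_j'$ has small error. For $h\in Q'$ write
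\[
d_j=D_j(h_j),\qquad d_j'=D_j(h_j'),\qquad q_j=\ell_j(h_j)-A_j'(h_j).
\]
These numbers are nonnegative. By convexity and the definition of $q_j$,
\[
\ip{\nabla D_j(h_j)}{h_j-h_j'}\ge d_j-d_j',\qquad\ip{\nabla D_j(h_j')}{h_j-h_j'}=d_j-d_j'-q_j.
\]
Multiply the first relation by $d_j$ and the second by $d_j'$, subtract, and sum over $j$. With \eqref{eq:step1} this gives
\[
\frac1n\sum_j\big((d_j-d_j')^2+d_j'q_j\big)\le\frac{t^2}{32}.
\]
Since $\min\{d_j,q_j\}\le|d_j-d_j'|+\sqrt{d_j'q_j}$, we conclude that
\begin{equation}\label{eq:min}
\|(\min\{d_j,q_j\})_j\|_n\le t/4.
\end{equation}

\emph{Step 3.} Which tangent is better depends on $h$, so we subdivide once more. The function $y_j(h)=A_j'(h_j)-A_j(h_j)=d_j-q_j$ is affine in $h_j$, with slope $\nabla D_j(h_j')$. By \eqref{eq:self} and the accuracy of $(A_j)$ at $h'$,
\begin{equation}\label{eq:slope}
\frac1n\sum_j\|\nabla D_j(h_j')\|_1^2\le\min\{4G^2,2\beta t\}=4G^2\min\{1,\kappa2^{-s}\}\le6\theta_s^2.
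\end{equation}
Lemma~\ref{lem:weights}(b) gives $\Gw(y(Q'))\le r\theta_s\sqrt{6n}$. By Lemma~\ref{lem:gauss}(b), we can split $Q'$ into at most $\exp(Cr^2\theta_s^2/t^2)$ cells, each with a reference point $\tilde h$ such that $\|y(h)-y(\tilde h)\|_n\le t/4$ on the cell.

On such a cell, take $A_j''=A_j'$ if $y_j(\tilde h)>0$, and $A_j''=A_j$ otherwise. If this is the worse choice at $h$, then the extra error is $|y_j(h)|$ and $y_j(h)y_j(\tilde h)\le0$. In all cases, therefore,
\[
0\le\ell_j(h_j)-A_j''(h_j)\le\min\{d_j,q_j\}+|y_j(h)-y_j(\tilde h)|.
\]
By \eqref{eq:min}, the tangents $(A_j'')$ are $t/2$-accurate on the cell. The bound on their slopes follows from \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
The tangents at any fixed point of $T$ are $t_0$-accurate on $T$. Starting from $\mathcal P_0=\{T\}$, Lemma~\ref{lem:refine} produces nested finite partitions $\mathcal P_s$ with $t_s$-accurate tangents on each cell. The ratio $\theta_s^2/t_s^2$ at least doubles when $s$ increases by one. Hence
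\[
\lg|\mathcal P_{s+1}|\le Cr^2\sum_{i\le s}\theta_i^2/t_i^2\le Cr^2\theta_s^2/t_s^2.
\]
Let $A^s(h)\in\R^n$ be the vector of values at $h$ of the tangents attached to the cell of $\mathcal P_s$ containing $h$. For any $m\ge0$,
\[
(\ell_j(h_j))_j=A^0(h)+\sum_{s=0}^{m-1}\big(A^{s+1}(h)-A^s(h)\big)+\zeta(h),\qquad\|\zeta(h)\|_n\le t_m.
\]
We bound the unnormalized Rademacher average of each term. For $A^0$ it is at most $Gn\Rad$, by the extreme-point argument of Lemma~\ref{lem:weights}(b). For $\zeta$ it is at most $nt_m$.

The increment $A^{s+1}(h)-A^s(h)$ has Euclidean norm at most $\frac32t_s\sqrt n$. On each cell of $\mathcal P_{s+1}$ it is affine in $h$, with the slopes bounded in Lemma~\ref{lem:refine}. Lemmas~\ref{lem:weights}(b) and~\ref{lem:gauss}(c) give
\[
\Gw\big(\{A^{s+1}(h)-A^s(h):h\in T\}\big)\le r\theta_s\sqrt{6n}+\tfrac32t_s\sqrt{2n\lg|\mathcal P_{s+1}|}\le Cn\theta_s\Rad.
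\]
Now use Lemma~\ref{lem:gauss}(a) and $t_m\le4Gr2^{-m}$. We obtain
\begin{equation}\label{eq:chain}
\frac1n\E\sup_{h\in T}\sum_j\epsilon_j\ell_j(h_j)\le G\Rad+C\Rad\Big(\sum_{s=0}^{m-1}\theta_s+G\sqrt n\,2^{-m}\Big).
\end{equation}

Suppose $\kappa\le n$, and put $x=\sqrt{\kappa/\mu}$. Then $\theta_s\le CG\sqrt\mu\min\{x2^{-s/4},1\}$. The sum of these minima over $s\ge0$ is at most $Cx$ if $x\le1$, and at most $4\log_2x+C$ otherwise. In both cases it is at most $C\log(1+x)$. Letting $m\to\infty$ in \eqref{eq:chain} proves the theorem in this case.

Suppose $\kappa>n$, and put $x=\sqrt{n/\mu}$. Take the least $m\ge0$ with $2^m\ge x$. Since $\theta_s\le G\sqrt\mu$, the bracket in \eqref{eq:chain} is at most $G\sqrt\mu\,(m+\min\{x,1\})\le CG\sqrt\mu\log(1+x)=CG\,\Gamma(\kappa)$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{sec:proof-gen}

Since $|h_f|\le2R^2$, the functions in $\Gc$ take values in the interval $[\ell(0)-2GR^2,\ell(0)+2GR^2]$. Apply the standard Rademacher bound~\cite{mohri} to the class shifted into $[0,4GR^2]$. With probability at least $1-\delta$,
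\[
L_{un}(f)-\hat L_{un}(f)\le2\Rad_S(\Gc)+12GR^2\sqrt{\frac{\log(2/\delta)}{2n}}\qquad\text{for all }f\in\F.
\]
Let $T=\{(h_f(x_j,x_j^+,x_{ji}^-))_{j,i}:f\in\F\}$. If $T$ is a single point, then $\Rad_S(\Gc)=0$. Otherwise apply Theorem~\ref{thm:contraction}. Here $\Delta\le4R^2$, the function $\Gamma$ is nondecreasing, and $\Gamma(4\kappa)\le2\Gamma(\kappa)$. This proves the first bound.

By \cite[Lemma~4.3]{lei23}, which is a consequence of Maurer's inequality, $\Rad_{S_\Hc,n}(\Hc)\le\sqrt{12}R\,\Cf_n/n$. Take $n$ triples attaining $\Cf_n$ and repeat each $k$ times. As in Lemma~\ref{lem:weights}(a), the inequalities of Khintchine and Jensen give $\Cf_{nk}\ge\sqrt{k/2}\,\Cf_n$. Therefore
\[
\Rad_{S_\Hc,n}(\Hc)\le\frac{\sqrt{24}\,R\,\Cf}{n\sqrt k},
\]
which proves the second bound.\qed

\section{Proofs of the Lower Bounds}\label{sec:proof-lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
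\emph{Construction.} Let $\mathcal X=\mathcal A\cup\mathcal B$, where
\[
\mathcal A=[M]\times[J],\qquad\mathcal B=\{(b,j,V):(b,j)\in\mathcal A,\ V\subset[J]\}.
\]
Each point is its own latent class, so $x^+=x$. Spread mass $1/2$ uniformly over $\mathcal A$ and mass $1/2$ uniformly over $\mathcal B$. A point of $\mathcal B$ then has mass $q=1/(2d\,2^J)$, and $kq\ge1$.

Index the standard basis of $\R^d$ by $\mathcal A$. For each sequence $\omega=(V_1,\ldots,V_M)$ of subsets of $[J]$, define
\[
f_\omega(b,j)=\tfrac R2e_{b,j},\qquad f_\omega(b,j,V)=R\,e_{b,j}\,\mathbf 1\{V=V_b,\ j\in V\}.
\]
Let $\F$ consist of these maps.

\emph{Complexity.} Consider any $3m$ points, of which $m_b$ have the form $(b,j,V)$. In the sum defining $\Cf_m$, points of $\mathcal A$ give centered terms that do not depend on $\omega$. The other terms add up to $R\sum_b\Sigma_{b,V_b}$, where $\Sigma_{b,V}$ is a sum of independent signs, one for each listed point $(b,j,V)$ with $j\in V$. We have $\E\max_V\Sigma_{b,V}\le(\sum_V\E\Sigma_{b,V}^2)^{1/2}\le\sqrt{m_b}$. Hence $\Cf_m\le R\sum_b\sqrt{m_b}\le R\sqrt{3Mm}$.

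\emph{Expected loss at an anchor.} Let the anchor be $(b,j)\in\mathcal A$, and let $v_i$ be the score of the $i$-th negative. Then $-v_i=0$ if $x_i^-=(b,j)$. Also $-v_i=R^2/4$ if $x_i^-=(b,j,V_b)$ and $j\in V_b$. In all other cases $-v_i=-R^2/4$. So the expected loss at this anchor equals $c_0+\gamma\mathbf 1\{j\in V_b\}$, where $c_0$ and $\gamma$ do not depend on $b$, $j$ or $\omega$.

To bound $\gamma$, let $X\sim\mathrm{Bin}(k,q)$ count the negatives equal to $(b,j,V_b)$. Then $\gamma$ is the expected increase of the loss when these $X$ values of $-v_i$ are raised from $-R^2/4$ to $R^2/4$. The increase is always nonnegative. By the Paley--Zygmund inequality, $X\ge kq/2$ with probability at least $1/8$. On this event the hinge loss increases by at least $R^2/4$. Under the stated condition on $R$, the logistic loss increases by at least
\[
R^2/4+\log(kq/2)-\log(2k)=R^2/4-\log(8d\,2^J)\ge R^2/8.
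\]
In both cases $\gamma\ge R^2/64$.

An anchor in $\mathcal B$ has loss $\ell(0)$, unless it is one of the $\sum_b|V_b|$ points where $f_\omega\ne0$. All such points have the same expected loss, for every $\omega$. Given that the anchor lies in $\mathcal B$, the expected loss is therefore $\ell(0)+\gamma'\sum_b|V_b|$ for a constant $\gamma'$.

\emph{Deviation.} Define the type of an anchor to be the anchor itself if it lies in $\mathcal A$, and $*$ otherwise. Let $Y$ be the list of the $n$ types. Let $\xi_y$ be the probability of type $y$ minus its empirical frequency. Then
\[
L_{un}(f_\omega)-\E[\hat L_{un}(f_\omega)\mid Y]=W+\sum_{(b,j)\in\mathcal A}\mathbf 1\{j\in V_b\}\,\zeta_{b,j},\qquad\zeta_y=\gamma\xi_y+\gamma'\xi_*,
\]
where $W$ is centered and does not depend on $\omega$. The $\zeta_y$, $y\in\mathcal A$, are centered and identically distributed. For distinct $y,y'\in\mathcal A$, Jensen's inequality and the triangle inequality give
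\[
\E\sup_\omega\big(L_{un}(f_\omega)-\hat L_{un}(f_\omega)\big)\ge d\,\E(\zeta_y)_+=\frac d2\E|\zeta_y|\ge\frac{d\gamma}4\E|\xi_y-\xi_{y'}|.
\]
The variable $U=n(\xi_y-\xi_{y'})$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $1/d$. Since $n\ge d$, we have $\E U^4\le n/d+3(n/d)^2\le4(n/d)^2$. By H\"older's inequality, $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}\ge\frac12\sqrt{n/d}$. The expected supremum is thus at least $\frac\gamma8\sqrt{d/n}\ge\frac{R^2}{512}\sqrt{d/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
\emph{The loss.} Let $L=\lfloor\log_2(k+1)\rfloor-1$. Index $2^{L+1}-1$ of the $k$ coordinates by the words over $\{\pm1\}$ of length at most $L$. The loss will ignore the other coordinates. For $\omega\in\{\pm1\}^L$, let $\omega_{<l}$ be its prefix of length $l-1$. Put $\gamma=2\log(L+1)\ge1$ and
\[
\sigma_\omega(v)=-\frac1\gamma\log\Big(e^{-\gamma v_\omega}+\sum_{l=1}^Le^{-\gamma\omega_lv_{\omega_{<l}}}\Big).
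\]
If $m_\omega(v)$ is the minimum of the $L+1$ numbers $v_\omega$ and $\omega_lv_{\omega_{<l}}$, then $m_\omega-\frac12\le\sigma_\omega\le m_\omega$. As for the logistic loss in Appendix~\ref{sec:loss}, $\|\nabla\sigma_\omega\|_1\le1$ and $|y^\top\nabla^2\sigma_\omega\,y|\le\gamma\|y\|_\infty^2$.

Fix a $C^2$ function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[\frac12,\infty)$. Let $C_0\ge1$ bound $|\chi'|$ and $|\chi''|$. Define
\[
\ell(v)=\frac1{2C_0\gamma}\sum_{\omega\in\{\pm1\}^L}\chi(\sigma_\omega(v)).
\]
If $\omega\ne\omega'$ have longest common prefix $u$, then one of $m_\omega(v),m_{\omega'}(v)$ is at most $v_u$ and the other is at most $-v_u$. So at every $v$ at most one $\sigma_\omega(v)$ is positive. Only that term contributes to the value, gradient and Hessian of $\ell$ at $v$. Hence $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz and $1$-smooth.

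\emph{The data.} For a word $u$ of length less than $L$, let $p_\omega(u)=\omega_{|u|+1}$ if $u$ is a prefix of $\omega$, and $p_\omega(u)=0$ otherwise. Let $\mathcal X$ consist of these words and three further points. Define $f_\omega(u)=-p_\omega(u)$, and let every $f_\omega$ take the values $-1,0,1$ at the three further points. Let $\F=\{f_\omega:\omega\in\{\pm1\}^L\}$.

In every tuple, the anchor has feature $1$ and the positive example has feature $0$. The score of a negative $x^-$ is then $-f_\omega(x^-)$. Give each tuple a type $j\in[L]$, so that each type occurs at least $n/(2L)$ times. In a tuple of type $j$, the negative at a coordinate $u$ of length less than $L$ is the point $u$. The negative at a coordinate $\omega'$ of length $L$ is the point with constant score $\omega'_j$. The remaining negatives have constant score $0$.

Let $v$ be the score vector of $f_\omega$ on a tuple of type $j$. Then $m_\omega(v)=\omega_j$, and $m_{\omega'}(v)=-1$ for $\omega'\ne\omega$. So $\ell(v)=\mathbf 1\{\omega_j=1\}/(2C_0\gamma)$. By Khintchine's inequality,
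\[
\Rad_S(\Gc)\ge\frac L{2C_0\gamma n}\cdot\frac12\sqrt{\frac n{4L}}\ge\frac{c\sqrt{\log k}}{\sqrt n\,\log\log k}.
\]

\emph{Complexity.} Points with constant features do not contribute to $\Cf_m$ or to $\Rad_{S_\Hc,m}(\Hc)$. Both $\Cf_m$ and $m\Rad_{S_\Hc,m}(\Hc)$ therefore equal the largest value of $\E\max_\omega\sum_l\epsilon_lp_\omega(u_l)$ over lists of at most $m$ words. In lexicographic order, the $\omega$ that extend a given word form an interval. So $\omega\mapsto p_\omega(u)$ is a difference of two interval indicators, and each of these is a difference of two threshold indicators. This splits $\sum_l\epsilon_lp_\omega(u_l)$ into four sums. After its thresholds are sorted, each sum is, up to sign, a partial sum of a simple random walk with at most $m$ steps. By Doob's inequality its expected maximum is at most $2\sqrt m$. The total is at most $8\sqrt m$.
\end{proof}

\section{Lipschitz Continuity and Smoothness of Loss Functions}\label{sec:loss}

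The hinge loss is a maximum of affine $1$-Lipschitz functions, so it is convex and $1$-Lipschitz.

For the logistic loss, put $v_0=y_0=0$ and $p_i=e^{-v_i}/\sum_{l=0}^ke^{-v_l}$. Then $\|\nabla\ell(v)\|_1=1-p_0\le1$. The form $y^\top\nabla^2\ell(v)\,y$ is the variance of $y_I$ for $I\sim p$, so it lies in $[0,\|y\|_\infty^2]$.

The power-mean loss is a weighted $\ell_p$-norm of nonnegative convex functions. It is therefore convex, and it is $1$-Lipschitz by the triangle inequality. Since $\ell\ge1$, H\"older's inequality gives
\[
y^\top\nabla^2\ell(v)\,y\le(p-1)\,\ell(v)^{1-p}\,\frac1k\sum_i(1-v_i)_+^{p-2}y_i^2\le(p-1)\|y\|_\infty^2.
\]

\end{document}
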